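# Is Randomness Necessary for Adaptive Data Analysis Without Inside Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples from an unknown population, a randomized mechanism can answer about $n^2$ adaptively chosen statistical queries. Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia recently proved that an unbounded analyst breaks every deterministic mechanism after about $n$ queries. Their analyst, however, starts with a complete description of the population. We ask how much an analyst has to know in advance before randomness becomes necessary.

We determine the threshold up to logarithmic factors: it is $n^2$ bits. For every prior over populations, on every finite domain, there is a *deterministic* mechanism that answers $\tilde\Omega(n^2)$ queries. This holds against an unbounded analyst who knows the prior, the mechanism, and $\Omega(n^2/\log^2 n)$ arbitrary bits about the population. On the other hand, for some prior, $O(n^2\log^2 n)$ such bits suffice to break every deterministic mechanism in $O(n\log n)$ queries. If the analyst's knowledge comes from samples of its own, the threshold is about $n$ samples.

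The positive result follows from a general derandomization theorem. Against an analyst with no inside information, the coins of *any* mechanism for $k$ queries can be replaced by $O(\log^3 k)$ additional samples, at a constant-factor loss in accuracy. No cryptographic assumption is used.

## 1 Introduction

An analyst who chooses each question after seeing the previous answers can overfit the dataset from which those answers are computed. In the Adaptive Data Analysis (ADA) problem of Dwork et al. [DFH+15a], a mechanism is placed between the analyst and the data to prevent this. It holds $n$ independent samples from a population $P$ over a domain $\mathcal X$. It receives $k$ queries $q:\mathcal X\to[0,1]$, one at a time, and must estimate the mean of each under $P$.

Splitting the sample among the queries supports $k=\tilde\Omega(n)$ and needs no coins. Adding noise supports $k=\tilde\Omega(n^2)$ [BNS+16], which is optimal in the worst case [HU14, SU15]. Cohen et al. [CKM+26] showed that the coins are essential to this improvement: for every deterministic mechanism over a large domain, some population and some unbounded analyst cause an error within $O(n\log n)$ queries.

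Their attack uses three resources: unlimited computation, the code of the mechanism, and the support of the population, which takes $\Theta(n^3\log n)$ bits to describe. The role of the first two is explained in [CKM+26]. The third is the hardest to justify, since an analyst usually consults the data in order to learn about the population. Without it, the analyst can still simulate a deterministic mechanism on every possible dataset and discard those that contradict the transcript. Is that enough? More generally, *how much must the analyst know about the population for randomness to be necessary?*

### 1.1 Our Contributions

To express the analyst's uncertainty we use the Bayesian model of Elder [Eld16a]. The population is drawn from an arbitrary prior known to both parties. We then give the analyst *inside information*: an advice string computed in any way from the population, or a sample of its own. The analyst is always computationally unbounded and is chosen after the mechanism.

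**Main result: Randomness is needed only against insiders.** To our knowledge, the best previous deterministic guarantee valid for all priors and domains was the linear one given by sample splitting. We obtain the quadratic rate, even against an analyst with a large amount of inside information.

**Theorem 1.1 (informal).** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, every finite domain $\mathcal X$ and every prior. Some deterministic mechanism with $n$ samples answers $\tilde\Omega(n^2)$ adaptive queries within error $0.1$, with probability at least $9/10$, against every analyst with at most $cn^2/\log^2 n$ bits of advice. The same is true for analysts who instead hold at most $cn/\log^3(n\log|\mathcal X|)$ samples.*

Slightly more information brings the number of queries back to nearly linear. We show this by refining the attack of [CKM+26].

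**Theorem 1.2.** *For every $n\ge2$ there is a prior, uniform over $2^{O(n^2\log^2 n)}$ populations on a domain of size $2^{O(n\log^2 n)}$, with the following property. For every deterministic mechanism with $n$ samples, some analyst causes an error greater than $0.1$ within $O(n\log n)$ queries, with probability at least $9/10$. The analyst needs either $O(n^2\log^2 n)$ bits of advice or $O(n\log n)$ samples.*

In holdout terms, and up to logarithmic factors, a holdout set needs coins only when the analyst's training set is at least as large as it is.

**Extension to arbitrary mechanisms.** Theorem 1.1 is one application of a black-box transformation, stated formally as Theorem 4.1.

**Theorem 1.3 (informal).** *Fix a prior and a constant accuracy. Every randomized mechanism for $k$ queries that is accurate on the populations of the prior can be made deterministic against analysts with $\ell$ bits of advice and $r$ samples. The error grows by a constant factor, and the number of additional samples is*
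$$O\big(\sqrt\ell\,\xi+(r+1)\,\xi^3\big),\qquad \xi=\log\big(k+\ell+r\log|\mathcal X|\big).$$

For $r=0$ the overhead does not depend on the domain. Both $\sqrt\ell$ and $r$ are optimal up to logarithmic factors, because a randomized mechanism answers the queries of Theorem 1.2 with only $\tilde O(\sqrt n)$ samples. The transformation has three further consequences (see Corollary 4.5).

- **Small domains.** Against an analyst with no inside information, $\tilde O(\sqrt{\log|\mathcal X|}\log k)+O(\log^3k)$ samples suffice deterministically. The deterministic mechanism of [DFH+15b] uses a number of samples linear in $\log|\mathcal X|$.
- **Unknown priors.** The mechanism of Theorem 1.1 need not know the prior. It is enough that the prior belongs to a known list of $2^{\tilde\Omega(n^2)}$ candidates.
- **No prior at all.** In the standard worst-case model, suppose $P$ belongs to a known finite class $\mathcal C$. Then determinism costs about $\sqrt{\log|\mathcal C|}$ additional samples, even if the analyst knows $P$. Learning $P$ by the minimum-distance method [Yat85] uses about $\log|\mathcal C|$.

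**Remark 1.4.** Our mechanisms are obtained by the probabilistic method and are not efficient. This is the setting of the lower bound in [CKM+26], which applies to unbounded mechanisms. That bound also shows that the mechanism must depend on the prior or on a list of candidates, since a prior may be a point mass.

### 1.2 Technical Overview for Theorem 1.3

#### 1.2.1 A sample is either compressible or random

The only randomness available to a deterministic mechanism is its sample. The sample may contain just $O(n\log n)$ bits of entropy, whereas answering $n^2$ queries requires $\Omega(n^2)$ random bits in the standard model [CKM+26]. A prior lets us take advantage of low entropy.

Suppose for now that each sample point costs about $h$ bits to encode under the prior, given the earlier points. Then we can write down a list of about $2^h$ points carrying most of the population. If $h\ll n$, we run a deterministic small-domain mechanism on that list. Otherwise, the sample contains roughly $n^2$ or more bits that the analyst does not know.

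#### 1.2.2 From many seed points to a few

The list is useful even when $h$ is large. We put a multiplicative weights filter on the list between the analyst and the randomized mechanism. What the analyst sees is then described by $O(h\log k)$ bits, so there are only $2^{2^{O(h\log k)}}$ strategies to defend against. As in Newman's theorem [New91], a fixed table of coin sequences indexed by $O(h\log k)$ unpredictable bits handles all of them. Such an index is supplied by $O(\log k)$ sample points, *whatever the value of $h$*.

Advice of length $\ell$ calls for about $\ell/h$ more points in the index. The small-domain mechanism needs about $h$ points and is unaffected by advice. The cheaper of the two options costs at most about $\sqrt\ell$.

#### 1.2.3 Handling a general prior

**Obstacle: there is no single $h$.** The cost of a point can collapse as more points are seen, for example when the points are shares of a secret. We measure costs block by block, and look for a block whose list is paid for by the blocks after it. If none exists, the costs grow geometrically when read backwards. They then soon exceed what $k$ answers can reveal, which gives a contradiction.

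**Obstacle: the index is correlated with the population.** For a fixed population the index may have little entropy, and the advice may point to table entries that are bad for that population. We therefore use two sources together. A short, perfectly uniform seed makes each row of the table very unlikely to be bad for a given population. The long index makes the total prior mass of bad cases concentrate, uniformly over strategies. As a result, each analyst succeeds on at most a $2^{-\ell}$ fraction of the populations, and a union bound handles the advice.

### 1.3 Other Related Works

Elder [Eld16a] argued that ADA lower bounds exploit an unrealistic asymmetry of information. He introduced the Bayesian model and suggested studying small amounts of side information. He proved lower bounds for mechanisms based on the posterior mean, including deterministic ones, and a positive result for Dirichlet priors [Eld16b]. Nissim, Stemmer and Tsfadia [NST23] proved computational hardness in a related model, where the party choosing the population is separated from the analyst. These works do not compare general deterministic and randomized mechanisms. Cohen et al. [CKM+26] derandomize against *efficient* analysts using pseudorandom generators. The randomness cost of differential privacy is studied in [CSV25, KP26, GKKM26]. There the dataset is worst-case and cannot supply the coins.

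Several of our ingredients are known. The filter of Section 3 is the lazy multiplicative weights method of Hardt and Rothblum [HR10], which follows the median mechanism [RR10]. The use of short transcripts for deterministic ADA is due to [DFH+15b]. The short seed comes from von Neumann's procedure [vN51], and a population with a heavy atom is treated as in the appendix of [CKM+26].

Using the input as a source of coins appears in typically-correct derandomization [GW02] and in the purification of mixed strategies under atomless priors [DWW51]. A "compress-or-random" dichotomy is also used in catalytic computation [CLMP25]. Our contribution is to show that, for every prior, a few samples contain as much entropy as an adaptive analyst can force the mechanism to spend.

## 2 Preliminaries

The domain $\mathcal X$ is finite with $|\mathcal X|\ge2$, and $\log$ is to base $2$. A *population* is a distribution $P$ on $\mathcal X$, and a *prior* $\Pi$ is a distribution over populations. For a query $q$ and a finite sequence $w$ of points, write
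$$q(P)=\mathbb E_{x\sim P}[q(x)],\qquad P(w)=\prod_iP(w_i),\qquad \Pi(w)=\mathbb E_{P\sim\Pi}[P(w)].$$
Answers lie in $[0,1]$ without loss of generality. For a randomized mechanism $\mathcal M$, we write $\mathcal M_\omega$ for the deterministic mechanism obtained by fixing its coins to $\omega$.

**Definition 2.1 (Accuracy).** A mechanism $\mathcal M$ receives $S\sim P^n$. An analyst $\mathcal A$ *with $r$ samples* receives an independent $Z\sim P^r$. In each round $t\in[k]$, the analyst chooses a query $q_t$ using the earlier answers, and the mechanism returns $a_t$. Let
$$\mathrm{fail}_\varepsilon(\mathcal M,\mathcal A,P)=\Pr\big[\exists t:\ |a_t-q_t(P)|>\varepsilon\big].$$
The mechanism is *$(\varepsilon,\beta)$-accurate on $P$* if this probability is at most $\beta$ for every analyst.

This is the standard notion of accuracy, since any fixed $P$ can be hard-wired into the analyst.

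**Definition 2.2 (Informed analyst).** In the game with prior $\Pi$, we first draw $P\sim\Pi$. An *$(\ell,r)$-informed* analyst has $r$ samples and also receives an $\ell$-bit string, which is an arbitrary function of $P$ and of the analyst's coins. Failure probabilities in this game include the draw of $P$.

**Lemma 2.3 ([BNS+16]).** *For all constants $\varepsilon,\beta>0$, there are randomized mechanisms for $k$ queries that are $(\varepsilon,\beta)$-accurate on every population, one with $n=\tilde O(\sqrt k)$ and one with $n=\tilde O(\sqrt{\log|\mathcal X|}\cdot\log k)$.*

We also use the standard maximal inequality that follows from Hoeffding's lemma.

**Lemma 2.4.** *Suppose each of $G_1,\dots,G_N$ is a sum of independent random variables, the $i$-th of which lies in $[0,c_i]$. Then*
$$\mathbb E\max_aG_a\le\max_a\mathbb E\,G_a+\sqrt{\tfrac12\ln N\cdot\textstyle\sum_ic_i^2}.$$

## 3 Populations with a Known List

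We first treat the case where a list $L$ carrying most of the population is given. Fix $\varepsilon\le1/6$ with $1/\varepsilon$ an integer, and set
$$\Gamma=\{0,\varepsilon,2\varepsilon,\dots,1\},\qquad \lambda=\big\lceil2\varepsilon^{-2}\log(3k/\varepsilon)\big\rceil.$$

**Definition 3.1 (Filter).** Let $h\ge1$ be an integer and let $L\subseteq\mathcal X$ satisfy $1\le|L|\le2^h$. The *$(L,h)$-filter* stands between an analyst and an *inner* mechanism. It keeps a distribution $\nu$ on $L$, initially uniform, and handles a query $q$ as follows.

1. Let $\tilde q(x)=\varepsilon\lfloor q(x)/\varepsilon\rfloor$ on $L$, and $\tilde q(x)=0$ elsewhere. Send $\tilde q$ to the inner mechanism and obtain an answer $a$.
2. If $|a-\tilde q(\nu)|\le3\varepsilon$, or if $h/\varepsilon^2$ updates have already been made, record $\bot$ and output $\tilde q(\nu)$.
3. Otherwise make an *update*. Record and output $\hat a=\varepsilon\lfloor a/\varepsilon\rfloor$. Let $\sigma=\mathrm{sign}(\hat a-\tilde q(\nu))$, multiply each $\nu(x)$ by $e^{4\varepsilon\sigma\tilde q(x)}$, and renormalize.

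**Lemma 3.2 (The filter preserves accuracy).** *Suppose that $P(L)\ge1-\varepsilon$ and that every inner answer is within $\varepsilon$ of $\tilde q(P)$. Then every output is within $6\varepsilon$ of $q(P)$.*

*Proof.* Let $P_L$ be $P$ conditioned on $L$. We have $|q(P)-\tilde q(P)|\le2\varepsilon$ and $|\tilde q(P)-\tilde q(P_L)|\le\varepsilon$. In an update, $\sigma$ is also the sign of $a-\tilde q(\nu)$, so $\sigma(\tilde q(P_L)-\tilde q(\nu))>\varepsilon$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(P_L\|\nu)$, measured in nats, by
$$4\varepsilon\sigma\tilde q(P_L)-\ln\mathbb E_\nu\big[e^{4\varepsilon\sigma\tilde q}\big]\ \ge\ 4\varepsilon\sigma\big(\tilde q(P_L)-\tilde q(\nu)\big)-2\varepsilon^2\ >\ 2\varepsilon^2.$$
The divergence is nonnegative and is initially at most $\ln|L|\le h$. Hence the limit of $h/\varepsilon^2$ updates is never reached. Every output is therefore within $3\varepsilon$ of $a$, and $a$ is within $3\varepsilon$ of $q(P)$. ∎

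A *record* is a string over $\Gamma\cup\{\bot\}$ of length less than $k$ with at most $h/\varepsilon^2$ symbols from $\Gamma$. An *$(L,h)$-plan* is a map $\pi$ from records to $\Gamma^L$, whose elements we view as queries vanishing outside $L$. A plan is itself a deterministic analyst for the inner mechanism. It asks the query assigned to the current record, and then extends the record by steps 2 and 3.

**Lemma 3.3 (Analysts reduce to plans).** *There are at most $2^{\lambda\min\{h,k\}}$ records. Every deterministic analyst whose own sample is fixed induces an $(L,h)$-plan, such that every inner mechanism has the same interaction with the plan as with the filtered analyst.*

*Proof.* A record is specified by its length and at most $\min\{h,k\}/\varepsilon^2$ pairs of a position and a value. Since $k|\Gamma|+1\le3k/\varepsilon$, the number of records is at most $(3k/\varepsilon)^{1+\min\{h,k\}/\varepsilon^2}\le2^{\lambda\min\{h,k\}}$.

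By induction on the round, the record determines $\nu$ and all outputs so far. It therefore determines the analyst's next query $q$. The plan maps this record to $\tilde q$, and maps unreachable records to zero. ∎

## 4 A General Derandomization

We now prove the formal version of Theorem 1.3. It makes no accuracy assumption. It says that, on almost every population, an attack on the deterministic mechanism yields an attack on the randomized one.

**Theorem 4.1.** *Fix constants $0<\delta\le\varepsilon\le1/6$ with $1/\varepsilon$ an integer. Let $k\ge2$, $\ell\ge1$ and $r\ge0$ be integers, and put $\xi=\log(k+\ell+r\log|\mathcal X|)$. For every prior $\Pi$ and every randomized mechanism $\mathcal M$ with $n$ samples, there is a deterministic mechanism $\mathcal D$ with $n+m$ samples, where*
$$m=O\big(\sqrt\ell\,\xi+(r+1)\,\xi^3\big),$$
*such that the following holds. For every deterministic analyst $\mathcal A$ with $r$ samples, there is an analyst $\mathcal A^+$ with $r+m$ samples satisfying*
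$$\Pr_{P\sim\Pi}\Big[\mathrm{fail}_{6\varepsilon}(\mathcal D,\mathcal A,P)>\mathrm{fail}_\varepsilon(\mathcal M,\mathcal A^+,P)+6\delta\Big]\le2^{-\ell}.$$

### 4.1 Blocks and their levels

Let $r'=\max\{r,1\}$ and $h_{\max}=\lceil r'\log|\mathcal X|\rceil$. For $h\in[h_{\max}]$ define
$$v(h)=\begin{cases}\lambda\min\{h,k\}&\text{if }r=0,\\ \lambda\min\{h,k\}+h&\text{if }r\ge1.\end{cases}$$
This will bound the description length of the analyst's view. Note that $v(h)\le2\lambda h$ and $v(h)\le\kappa$, where $\kappa=\lambda k+\lceil r\log|\mathcal X|\rceil$. Set
$$h_0=\lceil\sqrt\ell\,\rceil,\qquad J_1=8\lambda\lceil\log\kappa\rceil+1,\qquad \Lambda=2\ell+\Big\lceil\log\frac{12J_1}{\varepsilon\delta^2}\Big\rceil,$$
$$J_2=\lceil2\Lambda/h_0\rceil,\qquad J=J_1+J_2,\qquad g=\lceil\delta^{-1}\ln(J/\delta)\rceil.$$

Part of the sample is arranged in blocks $W=(B_1,\dots,B_J)$. Block $B_j$ consists of $g$ tuples from $\mathcal X^{r_j}$, where $r_j=r'$ for $j\le J_1$ and $r_j=1$ afterwards. On a first reading one may take $r=0$, so that every tuple is a single point.

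Given a prefix $u=(B_1,\dots,B_{j-1})$, the prior predicts the next tuple $y$ with probability $\mu_u(y)=\Pi(u,y)/\Pi(u)$. If $\Pi(u)=0$, let $\mu_u$ be uniform. Define the nested sets
$$K(u,h)=\{y\in\mathcal X^{r_j}:\mu_u(y)\ge2^{-h}\}\quad(1\le h<h_{\max}),\qquad K(u,h_{\max})=\mathcal X^{r_j}.$$
Then $|K(u,h)|\le2^h$. Moreover,
$$\sum_{h=1}^{h_{\max}}|K(u,h)|\,2^{-h}\le3,\tag{1}$$
because each $y$ contributes at most $2\mu_u(y)$ to the terms with $h<h_{\max}$, and the last term is at most $1$.

The *level* $h_j$ of block $j$ is the least $h$ for which $K(u,h)$ contains all $g$ tuples of $B_j$. Let $K_j=K(u,h_j)$, and let $L_j$ be the set of first coordinates of its tuples. Some tuple $y$ of $B_j$ has $\mu_u(y)\le2^{-(h_j-1)}$, and $P(B_j)\le P(y)$ for every $P$. Hence
$$\Pi(B_1,\dots,B_j)\le2^{-(h_j-1)}\,\Pi(B_1,\dots,B_{j-1}).\tag{2}$$
Thus the same number $h_j$ bounds the size of the list from above and the unpredictability of the block from below.

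**Lemma 4.2 (The lists cover the population).** *For every $P$, with probability at least $1-\delta$, all $j\in[J]$ satisfy $P(L_j)\ge P^{r_j}(K_j)\ge1-\delta$.*

*Proof.* The first inequality always holds. Fix $j$ and the prefix $u$, and let $h^*$ be the least $h$ with $P^{r_j}(K(u,h))\ge1-\delta$. If $h_j<h^*$, then all $g$ tuples lie in $K(u,h^*-1)$. This has probability at most $(1-\delta)^g\le\delta/J$. Take a union bound over $j$. ∎

Let $T_j=\sum_{i>j}(h_i-1)$. Call an index $j\le J_1$ *affordable* if $T_j\ge v(h_j)+\Lambda$.

**Lemma 4.3 (Compressible or random).** *If $h_j>h_0$ for all $j\in[J]$, then some index is affordable.*

*Proof.* The last $J_2$ blocks give $T_j\ge J_2h_0\ge2\Lambda$ for all $j\le J_1$. Suppose no index is affordable. Then
$$v(h_j)>T_j-\Lambda\ge T_j/2\qquad\text{for all }j\le J_1.$$
Since $v(h_j)\le2\lambda h_j\le4\lambda(h_j-1)$, it follows that
$$T_{j-1}=T_j+(h_j-1)\ge\Big(1+\frac1{8\lambda}\Big)T_j.$$
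So $T_j$ at least doubles whenever $j$ decreases by $8\lambda$, and $T_1\ge\kappa\,T_{J_1}\ge2\kappa$. This contradicts $T_1<2v(h_1)\le2\kappa$. ∎

### 4.2 The mechanism

Set
$$b=\Big\lceil\log\frac{\ell+\ln(2/\delta)}{\delta^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{\lambda h_0+\ln(2/\delta)}{\varepsilon^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{8(b+\ln(1/\delta))}{\varepsilon}\Big\rceil.$$
The mechanism $\mathcal D$ contains a fixed *table* of coin sequences $\omega(w,\rho)$ for $\mathcal M$, one for each value $w$ of $W$ and each $\rho\in\{0,1\}^b$. We choose the table in Section 4.3. Like the rest of the mechanism, it is known to the analyst.

The mechanism splits its sample into four disjoint parts: $S$ of size $n$, $S_0$ of size $n_0$, the blocks $W$, and $n_1$ pairs of points. It runs in the first applicable mode.

- **Atom mode:** *fewer than $b$ pairs consist of two distinct points.* Let $\hat x$ be the most frequent point in the pairs, breaking ties by a fixed order on $\mathcal X$. Answer each query $q$ with $q(\hat x)$.
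- **List mode:** *some $h_j\le h_0$.* Take the first such $j$. Run the $(L_j,h_j)$-filter, with the empirical mean on $S_0$ as the inner mechanism.
- **Seed mode:** *otherwise.* From each of the first $b$ pairs $(x,x')$ with $x\ne x'$, take the bit $\mathbb 1\{x<x'\}$, and call the resulting string $\rho$. Take the first affordable $j$. Run the $(L_j,h_j)$-filter, with $\mathcal M_{\omega(W,\rho)}$ on the sample $S$ as the inner mechanism.

Swapping the points of a pair preserves probabilities. Hence, for every $P$ and conditioned on avoiding atom mode, $\rho$ is uniform and independent of $S$, $S_0$, $W$ and the analyst's sample.

For constant $\varepsilon$ and $\delta$, each of $\lambda$, $g$ and $n_1$ is $O(\xi)$. Also $J_1=O(\xi^2)$, $J_2=O(\sqrt\ell+\xi)$ and $n_0=O(\sqrt\ell\,\xi)$. Therefore
$$m=n_0+2n_1+g(r'J_1+J_2)=O\big(\sqrt\ell\,\xi+(r+1)\,\xi^3\big).$$

### 4.3 Choosing one table for all analysts

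Consider the values $w$ of $W$ in which every level exceeds $h_0$. If $j$ is the first affordable index of $w$, place $w$ in the *cell* $c=(u,h)$, where $u=(B_1,\dots,B_{j-1})$ and $h=h_j$. Write $\Pi(c)=\sum_{w\in c}\Pi(w)$.

All members of a cell have the same set $K_c=K(u,h)$ and the same list $L_c$, so they use the same filter. By (2) and affordability, every $w\in c$ satisfies
$$\Pi(w)\le\Pi(u)\,2^{-(h-1)-T_j}\le2\,\Pi(u)\,2^{-h-v(h)-\Lambda}.\tag{3}$$

Let $\mathcal Z_c=K_c$ if $r\ge1$, and let $\mathcal Z_c$ contain only the empty tuple if $r=0$. This is the set of likely values of the analyst's sample. A *bundle* for $c$ is a family $\boldsymbol\pi=(\pi_z)_{z\in\mathcal Z_c}$ of $(L_c,h)$-plans. By Lemma 3.3, the number $N_c$ of bundles satisfies
$$\ln N_c\le|\mathcal Z_c|\cdot2^{\lambda\min\{h,k\}}\cdot|L_c|\ln|\Gamma|\le2^{v(h)}\,|K_c|/\varepsilon.\tag{4}$$

Given a table, let $\phi(w,\pi,P)$ be the indicator that row $w$ is *bad* for the plan $\pi$ and the population $P$, meaning that
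$$2^{-b}\sum_\rho\mathrm{fail}_\varepsilon\big(\mathcal M_{\omega(w,\rho)},\pi,P\big)>\mathrm{fail}_\varepsilon(\mathcal M,\pi,P)+\delta.$$
The prior mass of bad cases for a bundle is
$$G_c(\boldsymbol\pi)=\sum_{w\in c}\ \mathbb E_{P\sim\Pi}\Big[P(w)\sum_{z\in\mathcal Z_c}P(z)\,\phi(w,\pi_z,P)\Big].$$

**Lemma 4.4 (Key lemma).** *There is a table for which $\sum_c\max_{\boldsymbol\pi}G_c(\boldsymbol\pi)\le\delta\,2^{-\ell}$.*

*Proof.* Draw the entries of the table independently from the distribution of the coins of $\mathcal M$. For fixed $w$, $\pi$ and $P$, Hoeffding's inequality gives
$$\mathbb E\,\phi(w,\pi,P)\le e^{-2\delta^22^b}\le\eta,\qquad\text{where }\eta=\delta\,2^{-\ell-1}.$$

Fix a cell $c=(u,h)$ and a bundle. The term of $G_c(\boldsymbol\pi)$ indexed by $w$ depends only on row $w$ of the table, so the terms are independent. That term lies in $[0,\Pi(w)]$ and has expectation at most $\eta\,\Pi(w)$. Hence
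$$\begin{aligned}
\mathbb E\max_{\boldsymbol\pi}G_c(\boldsymbol\pi)
&\le\eta\,\Pi(c)+\sqrt{\tfrac12\ln N_c\cdot\Pi(c)\cdot\max_{w\in c}\Pi(w)}&&\text{by Lemma 2.4}\\
&\le\eta\,\Pi(c)+\sqrt{\varepsilon^{-1}2^{-\Lambda}\cdot\Pi(c)\cdot\Pi(u)\,|K(u,h)|\,2^{-h}}&&\text{by (3) and (4).}
\end{aligned}$$

The cells are disjoint, so $\sum_c\Pi(c)\le1$. For each $j\le J_1$, the probabilities $\Pi(u)$ of the prefixes with $j-1$ blocks sum to $1$. By (1), therefore,
$$\sum_{c=(u,h)}\Pi(u)\,|K(u,h)|\,2^{-h}\le3J_1.$$
Summing over cells and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_c\max_{\boldsymbol\pi}G_c(\boldsymbol\pi)\le\eta+\sqrt{3J_1\varepsilon^{-1}2^{-\Lambda}}\le2\eta,$$
by the choice of $\Lambda$. Some table does at least as well as the expectation. ∎

We fix such a table. It depends on $\mathcal M$ and $\Pi$, but not on the analyst.

### 4.4 Completing the proof

*Proof of Theorem 4.1.* Let $\pi_{c,z}$ be the plan that $\mathcal A$ induces for the filter of cell $c$ when its sample is $z$. Define
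$$\Delta(P)=\sum_c\sum_{w\in c}\sum_{z\in\mathcal Z_c}P(w)P(z)\,\phi(w,\pi_{c,z},P).$$
Lemma 4.4 gives $\mathbb E_{P\sim\Pi}\,\Delta(P)\le\delta2^{-\ell}$. By Markov's inequality, $\Delta(P)\le\delta$ outside a set of prior mass at most $2^{-\ell}$.

The analyst $\mathcal A^+$ reads a pair $(z,w)$ from its own sample. If $w$ lies in a cell $c$, it runs $\pi_{c,z}$. Otherwise it asks the zero query in every round. Thus
$$\mathrm{fail}_\varepsilon(\mathcal M,\mathcal A^+,P)\ge\sum_c\sum_{w\in c}\sum_{z\in\mathcal Z_c}P(w)P(z)\,\mathrm{fail}_\varepsilon(\mathcal M,\pi_{c,z},P).\tag{5}$$

Fix $P$ with $\Delta(P)\le\delta$, and let $Z$ be the sample of $\mathcal A$. By Lemma 3.2, $\mathcal D$ errs by more than $6\varepsilon$ only if one of the following five events occurs.

1. *Atom mode is used and $P(\hat x)\le1-\varepsilon$.* If every point has mass at most $1-\varepsilon$, each pair is distinct with probability at least $\varepsilon$. By the Chernoff bound, atom mode then has probability at most $e^{-\varepsilon n_1/8}\le\delta$. Otherwise some point has mass above $1-\varepsilon\ge5/6$. By Hoeffding's inequality, it equals $\hat x$ except with probability $e^{-4n_1/9}\le\delta$.

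2. *The conclusion of Lemma 4.2 fails.* This has probability at most $\delta$.

3. *List mode is used and an inner answer has error above $\varepsilon$.* Fix all samples except $S_0$. This fixes the plan, which contains at most $2^{\lambda h_0}$ queries. By Hoeffding's inequality and a union bound, the probability is at most $2^{\lambda h_0}\cdot2e^{-2\varepsilon^2n_0}\le\delta$.

4. *The conclusion of Lemma 4.2 holds, $W$ lies in a cell $c$, and $Z\notin\mathcal Z_c$.* This is impossible if $r=0$. Otherwise $P^r(K_c)\ge1-\delta$ and $Z$ is independent of $W$, so the probability is at most $\delta$.

5. *Seed mode is used with a cell $c$, $Z\in\mathcal Z_c$, and an inner answer has error above $\varepsilon$.* Since $\rho$ is uniform and $S$ is independent of everything else, the probability is at most
$$\sum_c\sum_{w\in c}\sum_{z\in\mathcal Z_c}P(w)P(z)\cdot2^{-b}\sum_\rho\mathrm{fail}_\varepsilon\big(\mathcal M_{\omega(w,\rho)},\pi_{c,z},P\big).$$
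The average over $\rho$ is at most $\mathrm{fail}_\varepsilon(\mathcal M,\pi_{c,z},P)+\delta+\phi(w,\pi_{c,z},P)$. By (5), the whole sum is at most $\mathrm{fail}_\varepsilon(\mathcal M,\mathcal A^+,P)+\delta+\Delta(P)$.

The five bounds add up to at most $\mathrm{fail}_\varepsilon(\mathcal M,\mathcal A^+,P)+6\delta$. ∎

### 4.5 Informed analysts, proofs of Theorems 1.1 and 1.3

**Corollary 4.5.** *In the setting of Theorem 4.1, suppose $\mathcal M$ is $(\varepsilon,\beta)$-accurate on every population in a class $\mathcal C$. Each of the following is achieved by a deterministic mechanism with $n+O(\sqrt\ell\,\xi+(r+1)\xi^3)$ samples.*

*(a) Given a list of at most $2^\ell$ priors on $\mathcal C$, the mechanism has error at most $6\varepsilon$ with probability at least $1-\beta-7\delta$, under each prior in the list and against every $(\ell,r)$-informed analyst.*

*(b) If $|\mathcal C|<2^\ell$, the mechanism is $(6\varepsilon,\beta+6\delta)$-accurate on every $P\in\mathcal C$. Here one may take $r=0$.*

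*Proof.* For (a), apply Theorem 4.1 to the uniform mixture of the priors, with $2\ell+\lceil\log(1/\delta)\rceil$ in place of $\ell$. Fix a prior in the list and the analyst's coins. Each advice string now defines a deterministic analyst, whose exceptional set of populations has mass at most $\delta2^{-\ell}$ under this prior. With probability at least $1-\delta$, the population avoids all $2^\ell$ exceptional sets. In that case the failure probability is at most $\beta+6\delta$, whichever advice is given.

For (b), use the uniform prior on $\mathcal C$ and $r=0$. A subset of $\mathcal C$ of mass at most $2^{-\ell}$ is empty, so the bound holds for every $P\in\mathcal C$ and every deterministic analyst without samples. For a fixed $P$, every other analyst is a mixture of these. ∎

Theorem 1.3 is part (a) with a single prior. For Theorem 1.1, take $\varepsilon=1/60$ and $\beta=\delta=1/80$. Let $\mathcal M$ be the first mechanism of Lemma 2.3 on $\lfloor n/2\rfloor$ samples, with $k=\tilde\Omega(n^2)$ and $k\le n^2$. In the case of advice we have $\xi=O(\log n)$, and in the case of samples we have $\xi=O(\log(n\log|\mathcal X|))$. For a small enough constant $c$, the overhead is at most $n/2$ in both cases. The second mechanism of Lemma 2.3 gives the small-domain bound of Section 1.1.

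**Remark 4.6.** Theorem 4.1 also applies to mechanisms that are accurate only in the Bayesian game, provided they tolerate an analyst with $m$ additional samples. We do not know whether these additional samples can be dispensed with. We also do not know whether the dependence on $\log\log|\mathcal X|$ for $r\ge1$ is necessary.

## 5 A Nearly Matching Lower Bound

We now prove Theorem 1.2. The halving strategy, the threshold queries and the exclusion of common points come from [CKM+26]. To reduce the advice from $\tilde\Theta(n^3)$ to $\tilde O(n^2)$ bits, we hide the query values with inner products. We also replace the coupling of all responses by a small committee of datasets, analyzed with the Parseval bound familiar from [GL89].

### 5.1 The distribution and the attack

Set $N=100n$, $k=\lfloor n\log_{8/7}N\rfloor+1$ and $p=\lceil4(N+1)\ln(100k)\rceil$. Let $\tau$ be the least odd integer with $\tau\ge8\ln(8N)$, and put
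$$F=(k+1)^N\,\big(2p(N+1)\big)^k\,N^{n\tau},\qquad d=\big\lceil\log(1600\,kN^3F)\big\rceil=O(n\log^2n).$$
The domain is $[N]\times\{0,1\}^d$. The prior draws independent uniform keys $R_1,\dots,R_N\in\{0,1\}^d$, and $P$ is uniform on the points $(i,R_i)$. Given the keys $R$, a dataset is identified with its sequence of indices in $[N]^n$. The true sequence $s^*$ is uniform and independent of $R$.

Fix a deterministic mechanism, and suppose the analyst knows $R$. The analyst draws pools $Y_1,\dots,Y_k$, each of $p$ independent uniform vectors in $\{0,1\}^d$.

In round $t$, let $H_t\subseteq[N]^n$ be the set of datasets consistent with the earlier answers. Starting from $C_0=\emptyset$, obtain $C_t$ by adding to $C_{t-1}$ every index that appears in more than half of the datasets in $H_t$. For $y\in\{0,1\}^d$ and $\theta\in\{0,\dots,N\}$, define the Boolean query
$$Q_{y,\theta}(i,x)=\mathbb 1\{i\le\theta,\ i\notin C_t\}\oplus\langle y,R_i\rangle\oplus\langle y,x\rangle,$$
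with inner products taken modulo $2$. Let $\psi(y,\theta)$ be the fraction of $H_t$ on which the mechanism would now answer this query with a value of at least $1/2$. Call $(y,\theta)$ *useful* if one of the following holds:

- $1/8\le\psi(y,\theta)\le7/8$;
- $\theta=0$ and $\psi(y,\theta)>7/8$;
- $\theta=N$ and $\psi(y,\theta)<1/8$.

The analyst asks the first useful query with $y\in Y_t$. If there is none, it asks $Q_{y,0}$ for the first $y\in Y_t$.

### 5.2 Analysis

**Lemma 5.1 (Few common indices).** $\Pr[\,|C_k|>0.4N\,]\le1/20$.

*Proof.* Fix $R$ and the pools, so that the analyst is deterministic. Given the earlier answers, $s^*$ is uniform on $H_t$. The fraction of $H_t$ containing $i$ is therefore a nonnegative martingale in $t$, with initial value at most $n/N$. By Doob's maximal inequality, $\Pr[i\in C_k]\le2n/N$. Hence $\mathbb E|C_k|\le2n$, and Markov's inequality completes the proof. ∎

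**Lemma 5.2 (Useful queries exist).** *With probability at least $0.98$, the analyst finds a useful query in every round.*

*Proof.* We first show that no small committee of datasets omitting $i$ can detect the value of the query at $(i,R_i)$. We then use a hybrid argument over the thresholds.

**Committees cannot decrypt.** Fix $t$, $i$, the keys other than $R_i$, and the pools $Y_1,\dots,Y_{t-1}$. A query of the above form in round $t'$ is determined by $y$, $\theta$, $C_{t'}$ and one further bit $e$, for which $Q(i,x)=e\oplus\langle y,x\rangle$. A *test* consists of:

- a chain $C_1\subseteq\dots\subseteq C_t\subseteq[N]$;
- for each round $t'<t$, a position in $Y_{t'}$, a threshold and a bit;
- a committee of $\tau$ datasets that omit $i$.

There are at most $F$ tests. Each defines a Boolean function $f(y,e)$ as follows. Run the mechanism on each dataset of the committee, first with the $t-1$ queries described by the test and then with the query described by $y$, $\theta=i$, $C_t$ and $e$. Let $f(y,e)=1$ if most of the final answers are at least $1/2$. None of these functions depends on $R_i$.

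For uniform $y$, the *advantage* of the test is
$$\mathbb E_y\big[f(y,1\oplus\langle y,R_i\rangle)-f(y,\langle y,R_i\rangle)\big]=\mathbb E_y\big[(-1)^{\langle y,R_i\rangle}\big(f(y,1)-f(y,0)\big)\big].$$
This is the Fourier coefficient at $R_i$ of a function bounded by $1$. By Parseval's identity, it exceeds $1/(4N)$ for at most $16N^2$ values of $R_i$. A union bound over $t$, $i$ and the tests shows that all advantages are at most $1/(4N)$, except with probability $16kN^3F2^{-d}\le1/100$.

**The hybrid argument.** Fix $R$, $s^*$ and the pools before round $t$, and suppose all tests for round $t$ have advantage at most $1/(4N)$. Let
$$\alpha_\theta=\Pr_y[(y,\theta)\text{ is useful}],\qquad\gamma_\theta=\Pr_y[\psi(y,\theta)>7/8].$$
Then $\gamma_0\le\alpha_0$ and $\gamma_N\ge1-\alpha_N$. We claim that for every $i\in[N]$,
$$\gamma_i-\gamma_{i-1}\le\alpha_i+\alpha_{i-1}+\frac1{2N}.\tag{6}$$

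If $i\in C_t$, the two thresholds give the same query and (6) is immediate. Otherwise at least half of $H_t$ omits $i$. Draw a committee of $\tau$ independent uniform datasets from that part. When $(y,\theta)$ is not useful, fewer than a quarter of the datasets in that part disagree with the bit $\mathbb 1\{\psi(y,\theta)>7/8\}$. The committee's majority then differs from this bit with probability at most $e^{-\tau/8}\le1/(8N)$.

Consequently, over $y$ and the committee, the probability that the majority on $Q_{y,\theta}$ equals $1$ is within $\alpha_\theta+1/(8N)$ of $\gamma_\theta$. For each fixed committee, the increase in this probability from $\theta=i-1$ to $\theta=i$ is the advantage of the test describing the actual history. This proves (6).

Summing (6) over $i$ gives $1\le2\sum_\theta\alpha_\theta+1/2$, so some $\alpha_\theta\ge1/(4(N+1))$. The pool $Y_t$ is independent of everything we fixed. It therefore contains no useful vector for this $\theta$ with probability at most $1/(100k)$. A union bound over the rounds completes the proof. ∎

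*Proof of Theorem 1.2.* With probability at least $0.93$, we have $|C_k|\le0.4N$ and every query asked is useful. In that case $Q_{y,0}(P)=0$ and $Q_{y,N}(P)\ge0.6$ in every round. For each of the three kinds of useful query, an answer with error at most $0.1$ therefore gives $|H_{t+1}|\le\frac78|H_t|$. If all $k$ answers were accurate, we would have $|H_{k+1}|\le(7/8)^kN^n<1$. This is impossible, since $s^*\in H_{k+1}$.

The only inside information used is $R$, which has $Nd=O(n^2\log^2n)$ bits. Alternatively, $\lceil N\ln(100N)\rceil=O(n\log n)$ samples reveal all of $R$ with probability at least $0.99$. In both cases the attack succeeds with probability at least $9/10$. ∎
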